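\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Download Cost and Utility of Selfish Users on Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ selfish users who want a universe of $n$ files, download some of them from a server, and then trade along the edges of a connected network. Under the give-and-take rule, two neighbours may trade only if each has a file that the other lacks, and both then hold the union of their files. Let $\nu$ be the size of a largest matching in the network. When downloads can be planned and $1\le k\le\nu<n$, we present a polynomial-time algorithm that brings the universe to $2k$ users while nobody downloads more than $\lceil\max\{k-1,\,n/(\nu-k+2)\}\rceil$ files. Up to rounding, this is within a factor of $2$ of optimal on the worst network with the given $\nu$. For $n>\nu$, we deduce that on every connected network the least total download that serves all users is $(m-2\nu+1)n$, up to an additive $\binom{\nu}{2}$. Finally, suppose that the downloads are given and that each user has a file which nobody else has. We show that the number of users who can obtain all downloaded files is then within an absolute constant factor of the largest matching inside one block of the network, and we give a $768$-approximation algorithm.
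\end{abstract}

\section{Introduction}
\label{sec:intro}
We consider a group of users who all want the same collection of files. Fetching a file from the server is expensive, while copying it from a peer is almost free. In device-to-device communication, however, a phone reaches only the phones near it, and in a social group a user may trust only its friends. The available exchanges are then the edges of a network that the scheduler does not get to choose.

To rule out free riding, Aggarwal, Kuri and Vaze \cite{AKV} introduced the \emph{give-and-take} (GT) criterion, under which two users pool their files only if both gain. Pananjady, Bagaria and Vaze \cite{PBV} posed the problem of maximizing the number of users who end up with every file. They gave approximation algorithms for randomly sampled downloads when any two users can meet. They closed by asking how few files each user can download and still be sure of obtaining everything. We study both questions on an arbitrary connected network. For the second, we let a planner fix the downloads and the schedule, subject to the GT criterion.

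The network makes the problem harder because files must be relayed. A relay has to be paid with a new file at every exchange, and it stops for good once it has everything. Existing algorithms need particular subgraphs. The TreeSplit algorithm of \cite{PBV} pairs each member of a group of $2^j$ users with $j$ different partners, and the Polygon algorithm of \cite{AKV} runs on a cycle. Take two complete binary trees of equal depth and join corresponding leaves by edges. This network has maximum degree $3$ and no cycle longer than $O(\log m)$, so TreeSplit can serve a group of at most $8$ users and Polygon a group of $O(\log m)$. Our results show that $\Omega(m)$ of its users can be served, even if the files are split evenly among the users with no duplicates.

When every user has a file of its own, the problem is one of gossiping \cite{BS} in which each call must inform both parties. West \cite{West} and Seress \cite{Seress} minimized the number of calls under stronger restrictions, with all pairs allowed to talk. Data exchange on general networks has been studied for cooperative users \cite{CW}, and a recent model of selfish pairwise exchange \cite{YK} does not allow received goods to be passed on. We know of no earlier guarantee for GT exchange on arbitrary networks.

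Our algorithms make the network imitate a path on which two streams of tokens move in opposite directions and pay for each other. The rearrangement of users behind this imitation is the toggle operation of Haiman \cite{Haiman} and Malvenuto and Reutenauer \cite{MR}, which generates Sch\"utzenberger's promotion; see also \cite{Defant}. It is reversible, so a schedule can be designed backwards from its last exchanges.

Let the network be connected, with $m\ge2$ users and a largest matching of size $\nu$, and let there be $n$ files. Our contributions are as follows.
\begin{itemize}
\item At most $2\nu$ users can complete their collections by exchange. For $1\le k\le\nu<n$, planned downloads of at most $\lceil b_k\rceil$ files per user suffice to serve $2k$ users, where
\begin{equation}\label{eq:bk}
b_k=\max\Big\{k-1,\ \frac{n}{\nu-k+2}\Big\}.
\end{equation}
For each $\nu$ there is a tree on which $b_k/2$ files are necessary (Thms.~\ref{thm:hub} and \ref{thm:spider}).
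\item In particular, if the network has a perfect matching, $n\ge m^2$ and $0<\epsilon<1$, then $\lceil 2n/(\epsilon m)\rceil$ planned downloads per user serve a $1-\epsilon$ fraction of the users. Even without selfishness, some user would have to download $n/m$ files.
\item For $n>\nu$, the least total download that serves all users lies between $(m-2\nu+1)n$ and $(m-2\nu+1)n+\binom\nu2$ (Cor.~\ref{cor:total}).
\item Suppose that the downloads are given and each user has a private file. Let $\beta$ be the size of a largest matching contained in a single block of the network. The largest number of users who can obtain all downloaded files lies between $\beta/384$ and $2\beta$, and the lower bound is reached in polynomial time (Thm.~\ref{thm:private}). This applies to the Random Sampling paradigm of \cite{PBV} when it is sparse enough to produce private files (Cor.~\ref{cor:random}).
\end{itemize}

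\section{Preliminaries}
\subsection{Notation}
\begin{enumerate}
\item $T$: the files on the server; $|T|=n$.
\item $G$: a connected graph on the set $U$ of users; $|U|=m\ge2$. Two users are \emph{adjacent} if they are joined by an edge of $G$.
\item $C_u^0\subseteq T$: the files downloaded by user $u$. $C_u$: the files that $u$ currently holds.
\item $F=\bigcup_u C_u^0$: the achievable universe.
\item $\nu$: the size of a largest matching of $G$.
\item $\beta$: the size of a largest matching contained in one block of $G$. A \emph{block} is a maximal $2$-connected subgraph or a cut edge.
\end{enumerate}

\subsection{Problem Definition}
All downloads take place before the first exchange.

\begin{definition}[Exchange \cite{AKV}]
Adjacent users $u$ and $v$ may exchange if they satisfy the GT criterion, that is, $C_u\not\subseteq C_v$ and $C_v\not\subseteq C_u$. Both sets are then replaced by $C_u\cup C_v$.
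\end{definition}

A \emph{schedule} is a sequence of exchanges. A user who holds $F$ is \emph{satisfied}, and an exchange that produces $F$ is \emph{final}. In the \emph{download problem}, we choose the sets $C_u^0$, with $F=T$, together with a schedule. The aim is to satisfy a prescribed number of users with few downloads. In the \emph{utility problem} of \cite{PBV}, the sets $C_u^0$ are given and we maximize the number of satisfied users. We denote this maximum by $\OPT$. A $\rho$-approximation algorithm runs in polynomial time and satisfies at least $\OPT/\rho$ users.

\begin{definition}[Private File]
A file is private to $u$ if $u$ is the only user who downloads it.
\end{definition}

\begin{proposition}\label{prop:upper}
The final exchanges of any schedule form a matching. If every user has a private file, this matching lies in one block, and $\OPT\le2\beta$.
\end{proposition}
\begin{proof}
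A satisfied user never exchanges again, which gives the first claim.

Now fix one private file for each user. Nobody starts out satisfied. Since exchanges pass on whole sets, a user who holds all the private files is satisfied. Suppose that two final exchanges lie in different blocks. Then there are a user $c$ and a partition $U\setminus\{c\}=U_1\cup U_2$, with no edge between $U_1$ and $U_2$, such that each part contains a user who becomes satisfied. The private files of each part must pass through $c$, so $c$ becomes satisfied too. Say its final partner is in $U_1$. In that exchange $c$ gains a private file. This file belongs to a user of $U_1$, since private files of $U_2$ reach $U_1$ only through $c$. As $c$ never exchanges again, the file never reaches $U_2$, a contradiction.
\end{proof}

\section{Token Algorithms}
A \emph{row} is a list of distinct users placed in consecutively numbered seats. Neighbours in the row need not be adjacent in $G$. Each seated user carries one \emph{token}, which is either a \emph{right-mover} or a \emph{left-mover}. The \emph{content} of a token is the set of files held by its current carrier.

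\begin{definition}[Step]
Step $i$ is available when seat $i$ has a right-mover and seat $i+1$ has a left-mover. If the two users are adjacent, they pool their files, swap tokens and keep their seats. Otherwise they swap seats, keeping their own files and tokens.
\end{definition}

In both cases the two tokens swap seats, and we say that they \emph{cross}. Hence the motion of the tokens does not depend on who sits where. The content of a token never shrinks. The first lemma tells us when the pooling in a step is a legal exchange.

\begin{lemma}\label{lem:cross}
Number the tokens from left to right at the start, and let $K_x$ be the initial content of token $x$. Just before a right-mover $a$ crosses a left-mover $b$, we have $a<b$, the content of $a$ lies in $\bigcup_{a\le x<b}K_x$, and the content of $b$ lies in $\bigcup_{a<x\le b}K_x$. In particular, their carriers satisfy the GT criterion if
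\begin{equation}\label{eq:legal}
K_a\not\subseteq\bigcup_{a<x\le b}K_x\qquad\text{and}\qquad K_b\not\subseteq\bigcup_{a\le x<b}K_x .
\end{equation}
This remains true if we may replace a left-mover in the leftmost seat by a new right-mover, numbered below all earlier tokens, whose initial content is whatever its carrier holds at that time.
\end{lemma}
\begin{proof}
Two tokens cross at most once, and tokens with the same direction never cross. So $a<b$, and every token $b'$ crossed earlier by $a$ has $a<b'<b$. By induction on time, such a crossing leaves the content of $a$ inside $\bigcup_{a\le x\le b'}K_x$. The argument for $b$ is symmetric. A new right-mover enters behind all the other right-movers, so it does not affect these observations.
\end{proof}

A seated user $z$ is a \emph{gate} if every other seated user is joined to $z$ by a path of seated users along which the seat numbers are monotone.

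\begin{lemma}\label{lem:seat}
\textbf{(i)} Steps preserve the relative order of any two adjacent users.

\textbf{(ii)} A gate never changes seat. A token that visits the seat of a gate acquires the initial contents of all tokens that occupied this seat before it.

\textbf{(iii)} Given a sequence of steps and a seating $\sigma$, we can compute a starting seating that these steps turn into $\sigma$. It orders adjacent users as $\sigma$ does.
\end{lemma}
\begin{proof}
Only non-adjacent users swap seats, which gives (i). Monotone paths therefore stay monotone, so nobody passes a gate. A token in the seat of a gate has the gate's files as its content, and this set only grows, which gives (ii). Each step acts on seatings as an involution. For (iii), apply these involutions to $\sigma$ in reverse order.
\end{proof}

\subsection{Satisfying $2k$ users with $\lceil b_k\rceil$ planned downloads each}
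\label{sec:hub}
For the download problem we propose the \emph{HubSweep} algorithm. It works on a tree, in which a central user repeatedly sends a token into one of its branches. The tokens coming the other way pay for its journey, which ends with an exchange across a matching edge. We first choose the tree and the order in which the branches are served.

\begin{lemma}\label{lem:tree}
We can find in polynomial time a tree $\Gamma\subseteq G$ on $2\nu$ users with a perfect matching $M$, a user $c\in\Gamma$, and a sequence $B_1,\dots,B_\nu$ of components of $\Gamma-c$ with the following properties. Each component $B$ occurs $\lceil|B|/2\rceil$ times, consecutive terms are different, and $B_\nu$ contains the partner of $c$ in $M$.
\end{lemma}
\begin{proof}
Some maximum matching covers a connected set of users \cite{GHHL}; we include the argument. Take a maximum matching and a component $D$ of the subgraph induced by the matched users. Suppose that some matched user lies outside $D$. Unmatched users are pairwise non-adjacent, so a shortest path from $D$ to such a user $v$ has exactly one interior user $u$, which is unmatched. Replacing the matching edge at $v$ by $uv$ enlarges the component containing $D$. Repeat this until the matched users are connected, and extend the matching $M$ to a spanning tree $\Gamma$ on them.

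Let $c$ be a centroid of $\Gamma$, so that every component of $\Gamma-c$ has at most $\nu$ users. Mark the component containing the partner of $c$. It has odd size and all the others have even size. Hence the required multiplicities add up to $\nu$, the marked one is at most $\lceil\nu/2\rceil$, and each of the others is at most $\lfloor\nu/2\rfloor$.

Every multiset with these properties has an ordering that ends with the marked element and has no two consecutive terms equal. This is clear for $\nu=1$. For $\nu\ge2$, put one copy of the marked element last and move the mark to a most frequent other element. The new marked multiplicity is at most $\lfloor\nu/2\rfloor=\lceil(\nu-1)/2\rceil$. The old one drops to at most $\lfloor(\nu-1)/2\rfloor$. Any third multiplicity is no larger than the new marked one, and so is at most $(\nu-1)/2$. Induction completes the ordering.
\end{proof}

We call $c$ the \emph{hub} and the components of $\Gamma-c$ its \emph{branches}. HubSweep ignores all users and edges outside $\Gamma$. Its input is a partition of $T$ into nonempty sets $Z_0,\dots,Z_\nu$, a file $z_j\in Z_j$ for each $j$, and sets $W_1,\dots,W_\nu$ with
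\begin{equation}\label{eq:W}
z_{j+1}\in W_j\subseteq Z_{j+1}\cup\dots\cup Z_\nu\quad(1\le j<\nu),\qquad W_\nu=\emptyset .
\end{equation}
Write $Z_{\le j}=Z_0\cup\dots\cup Z_j$. The hub downloads $Z_0$. There are $\nu$ phases, and phase $j$ takes place in branch $B_j$.

Consider a branch $B$ with $d$ users, and let $j_1<\dots<j_h$ be its phases, where $h=\lceil d/2\rceil$. The branch has its own row, with the hub in seat $0$ and the users of $B$ in seats $1,\dots,d$.
\begin{enumerate}
\item \emph{Downloads.} The users who start in seats $1,\dots,d$ carry left-movers numbered $1,\dots,d$. They download, in this order,
\[
Z_{j_1},\dots,Z_{j_h},\ W_{j_h},\dots,W_{j_1}.
\]
If $d$ is odd, then $j_h=\nu$ and the empty set $W_\nu$ is left out of the list.
\item \emph{Steps.} In phase $j_i$, the hub takes a new right-mover numbered $-i$, discarding any token that it had in this row. We then perform steps $0,1,\dots,d+1-2i$.
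\item \emph{Seating.} Root $\Gamma$ at $c$. Let $\sigma$ list the hub, then its partner if that user is in $B$, and then the edges of $M$ inside $B$ in order of distance from $c$, each with its parent end first. The starting seating is the one that the above steps turn into $\sigma$, as given by Lemma~\ref{lem:seat}(iii).
\end{enumerate}

\begin{lemma}\label{lem:hub}
Every exchange made by HubSweep obeys the GT criterion. Phase $j$ ends with an exchange across an edge of $M$, a different edge for each $j$, after which both ends hold all of $Z_{\le j}\cup W_j$.
\end{lemma}
\begin{proof}
Fix a branch as above. By induction on $i$, at the start of phase $j_i$ the seats $1,\dots,d+2-2i$ hold the left-movers $i,\dots,d+1-i$. So the prescribed steps are available, and token $-i$ crosses exactly these left-movers. Parents precede their children in $\sigma$, and hence at all times. Thus step $0$ is always an exchange between the hub and the root of the branch.

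We claim that the hub holds exactly $Z_{\le j}$ after phase $j$. Assume this for all phases before $j_i$. Token $-i$ then starts with $Z_{\le j_i-1}$ and meets token $i$, which contains $Z_{j_i}$, in step $0$. All tokens numbered from $-i$ to $i$ have initial contents inside $Z_{\le j_i}$. By Lemma~\ref{lem:cross}, the hub leaves this step with exactly $Z_{\le j_i}$, which proves the claim.

The tokens numbered from $-i$ to $d+1-i$ therefore have the initial contents
\[
Z_{\le j_i-1},\dots,Z_{\le j_1-1},\quad Z_{j_1},\dots,Z_{j_h},\quad W_{j_h},\dots,W_{j_i},
\]
again with $W_\nu$ left out. By Lemma~\ref{lem:tree}, no two of $j_1,\dots,j_h$ are consecutive integers. Together with \eqref{eq:W}, this shows that $z_{j_i-1}$ lies in the first set of the list and in no other. It also shows that, for $r\ge i$, the file $z_{j_r}$ first appears in $Z_{j_r}$ and, if $j_r<\nu$, the file $z_{j_r+1}$ first appears in $W_{j_r}$. So \eqref{eq:legal} holds at every crossing of token $-i$.

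The last step of phase $j_i$ involves seats $d+1-2i$ and $d+2-2i$, which no later step touches. Their occupants are thus the ones prescribed by $\sigma$, and these form an edge of $M$. Different phases give different edges. In this step token $-i$ meets token $d+1-i$, which contains $W_{j_i}$. Since token $-i$ contains $Z_{\le j_i}$ from step $0$ onwards, the lemma follows.
\end{proof}

For example, let $T=\{0,1,2,3\}$ and let $G$ be the path $u_1\cdots u_6$, with hub $u_3$. With $Z_j=\{j\}$ and $W_j=\{j+1,\dots,3\}$, the six users download $\{3\},\{2\},\{0\},\{1\},\{3\},\{2,3\}$. The phases are $(u_3u_4,\,u_4u_5,\,u_5u_6)$, then $(u_3u_2,\,u_2u_1)$, and then $(u_3u_4)$. Everybody is satisfied.

\begin{theorem}\label{thm:hub}
Let $G$ be connected and let $1\le k\le\nu<n$. In polynomial time, HubSweep finds downloads and a schedule under which at least $2k$ users obtain $T$. No user downloads more than $\lceil b_k\rceil$ files, with $b_k$ as in \eqref{eq:bk}, and the total download is $n+\binom k2+\nu-k$.
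\end{theorem}
\begin{proof}
Put $J=\nu-k+1$. Let $Z_{J+1},\dots,Z_\nu$ be singletons. Divide the other $n-k+1$ files as evenly as possible among the $\nu-k+2$ sets $Z_0,\dots,Z_J$. These sets are nonempty because $n>\nu$. Let
\[
W_j=\{z_{j+1}\}\quad(j<J),\qquad W_j=\{z_{j+1},\dots,z_\nu\}\quad(j\ge J).
\]
Then $Z_{\le j}\cup W_j=T$ for the $k$ values $j\ge J$, so Lemma~\ref{lem:hub} gives $2k$ satisfied users. Each user downloads at most one of the sets $Z_j$ and $W_j$, all of which have size at most $\lceil b_k\rceil$. Finally, $\sum_j|W_j|=\nu-k+\binom k2$.
\end{proof}

If $m=2\nu$, $n\ge m^2$ and $k=\lceil(1-\epsilon)\nu\rceil$, then $\nu-k+2>\epsilon m/2$ and $k-1<n/m$. Hence $b_k\le2n/(\epsilon m)$, as stated in Section~\ref{sec:intro}. The case $k=\nu$ gives the cost of serving everybody.

\begin{corollary}\label{cor:total}
Let $G$ be connected and let $n>\nu$. The least total download $D(G,n)$ with which all users can obtain $T$ satisfies
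\[
(m-2\nu+1)\,n\ \le\ D(G,n)\ \le\ (m-2\nu+1)\,n+\binom\nu2 .
\]
\end{corollary}
\begin{proof}
For the upper bound, take $k=\nu$ in Thm.~\ref{thm:hub} and let the $m-2\nu$ users outside $\Gamma$ download $T$. For the lower bound, Prop.~\ref{prop:upper} shows that at least $m-2\nu$ users download all of $T$. If every user does so, the bound is clear. Otherwise, since such users never exchange, the remaining users must download a further copy of $T$ between them.
\end{proof}

\subsection{Optimality within a factor of $2$ on the worst network}
Let $S_\nu$ be the tree formed by attaching one leaf and $\nu-1$ \emph{legs} to a centre. Each leg consists of an inner user, adjacent to the centre, and an outer user, adjacent only to the inner one. This tree has $2\nu$ users and a unique perfect matching.

\begin{theorem}\label{thm:spider}
Let $1\le k\le\nu<n$. If $2k$ users of $S_\nu$ obtain $T$, then some user downloads at least $b_k/2$ files. If moreover $n\ge\binom\nu2$, then $D(S_\nu,n)=n+\binom\nu2$.
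\end{theorem}
\begin{proof}
After $u$ exchanges with $v$, we have $C_u\subseteq C_v$ until $u$ exchanges with somebody else. So a leaf exchanges at most once. Call a leg \emph{complete} if its two users make a final exchange with each other. A complete leg exchanges with the centre at most once, and only before its final exchange.

Let $b$ be the largest download. If $2b\ge n$, the first claim holds because $b_k\le n$. If $k=1$, it follows from $2\nu b\ge n$. So assume $2b<n$ and $k\ge2$. There are at least $k$ final exchanges, of which at most one involves the centre. Choose $k-1$ complete legs. Each of them exchanges with the centre exactly once, since its own downloads do not cover $T$. Let $A$ be the first of them to do so, and let $K$ be the set held by the centre just before. Then $K$ and the two downloads of $A$ cover $T$. The centre gains a new file outside $K$ from each of the $k-1$ legs, so $2b\ge k-1$. The other $k-2$ chosen legs have contributed nothing to $K$, so $n\le(2\nu-2(k-2))\,b$. These two inequalities give $2b\ge b_k$.

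For the second claim, suppose that everybody obtains $T$. If the total download is at least $2n$, it is at least $n+\binom\nu2$. Otherwise no user downloads all of $T$, and the final exchanges form the perfect matching. Every leg is then complete. It must exchange with the centre, or else the leg and the rest of the tree would each need a copy of $T$. So the centre makes exactly $\nu$ exchanges, one with each branch. Let $f_j$ be a file that it gains in the $j$th of these. None of the first $j$ branches can get $f_j$ from the centre, so each of them downloads it. The total download is therefore at least $n+\sum_{j=1}^{\nu}(j-1)=n+\binom\nu2$, and Cor.~\ref{cor:total} gives equality.
\end{proof}

\subsection{Approximation ratio of $768$ when every user has a private file}
\label{sec:private}
We now turn to the utility problem, and assume throughout that every user has a private file. HubSweep relied on the planned overlaps $W_j$, which are no longer available. We instead use one part of the network to send its files in opposite orders to two users $s$ and $t$. The two streams then run into a second part, where they meet and complete each other.

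We first note that the files of unused users can be collected in advance.

\begin{lemma}\label{lem:gather}
For any nonempty $S\subseteq U$, there is a schedule after which the users of $S$ jointly hold $F$, and each of them holds a file that no other user of $S$ holds.
\end{lemma}
\begin{proof}
Take a spanning forest in which every tree contains exactly one user of $S$, its root. Working up from the leaves, let each non-root exchange with its parent after all its children have exchanged with it. At that time neither of the two holds the private file of the other. Each root ends with exactly the files downloaded in its tree.
\end{proof}

Taking $S$ to be the ends of an edge shows that two users can always be satisfied. To satisfy more, we use the following structure.

\begin{definition}[Corridor]
A corridor from $s$ to $t$ is a list of at least four distinct users that starts with $s$ and ends with $t$. The other users are called interior. Two interior users who are adjacent in $G$ and consecutive in the list form a link. We require that
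\begin{enumerate}
\item[(C1)] every user except $s$ is adjacent to an earlier user, and every user except $t$ is adjacent to a later user;
\item[(C2)] every interior user belongs to a link.
\end{enumerate}
\end{definition}
Condition (C1) is that of an $st$-numbering \cite{LEC}.

\begin{proposition}\label{prop:feed}
Let $X$ and $Y$ be corridors from $s$ to $t$ with disjoint interiors. Suppose that $X$ has $w$ users in all and that $Y$ has $N\ge3w$ interior users. Then we can find in polynomial time a schedule that satisfies at least $\lfloor(w-2)/3\rfloor$ users.
\end{proposition}
\begin{proof}
We call the following procedure the \emph{CorridorFeed} algorithm. Apply Lemma~\ref{lem:gather} to the users of $X$ and $Y$. From now on we ignore all other users, and regard the resulting sets as the original files of these users.

\textbf{Stage 1.} Seat the interior users $y_1,\dots,y_N$ of $Y$ in order. Give token $i$ to $y_i$, and let $f_i$ be a private file of $y_i$. By (C2), the row can be cut into \emph{runs} of two or three consecutive users, each of which is a path of $G$. In every run, make the first token a \emph{$t$-token} and the last an \emph{$s$-token}. Let the middle tokens of the runs of length three be $s$-tokens and $t$-tokens alternately. Then, in any union of consecutive runs, the numbers of tokens of the two kinds differ by at most one. Let $N_s$ and $N_t$ be their total numbers.

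In this stage $s$-tokens move left and $t$-tokens move right. First perform all available steps inside each run. These are all exchanges, and afterwards both the first and the last token of the run contain all its files. Then perform steps until the $s$-tokens fill the first $N_s$ seats. Private files ensure \eqref{eq:legal} at every crossing. Lemma~\ref{lem:cross} also shows that, at the end of the stage,
\begin{equation}\label{eq:sides}
\begin{gathered}
\text{an $s$-token $i$ contains only files of $y_1,\dots,y_i$,}\\
\text{and a $t$-token $i$ contains only files of $y_i,\dots,y_N$.}
\end{gathered}
\end{equation}

\textbf{Stage 2.} Let $A$ list the users now in the first $N_s$ seats, and let $B$ list the others. Form a new row consisting of $A$ reversed, then the users of $X$, then $B$ reversed. The seating of $X$ will be fixed below, and it will order adjacent users as the corridor $X$ does. By (C1) and Lemma~\ref{lem:seat}(i), users of $A$ have monotone paths to $s$, users of $B$ have monotone paths to $t$, and users of $X$ have monotone paths to both. So $s$ and $t$ are gates.

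The $s$-tokens now move right and the $t$-tokens move left. Put $\ell_0=\lfloor w/2\rfloor$ and choose $\ell\in\{\ell_0,\ell_0+1\}$. Give the users of $X$ new \emph{local} tokens, with left-movers in the first $\ell$ seats of $X$ and right-movers in the other $w-\ell$. From left to right, the row holds the $s$-tokens in decreasing order, then the local tokens, then the $t$-tokens in decreasing order. We sort the tokens into the order
\begin{equation}\label{eq:target}
\text{local left-movers},\quad N,\,N-1,\,\dots,\,1,\quad\text{local right-movers}.
\end{equation}
The pairs that are out of order are of three kinds:
\begin{itemize}
\item an $s$-token and a local left-mover;
\item a local right-mover and a $t$-token;
\item an $s$-token $i$ and a $t$-token $j$ with $i<j$.
\end{itemize}
Each consists of a right-mover to the left of a left-mover. So we reach \eqref{eq:target} by steps, crossing exactly these pairs.

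We check \eqref{eq:legal}, with respect to the order and the contents at the start of Stage 2. For a pair of the third kind, the tokens between the two are $s$-tokens smaller than $i$, local tokens, and $t$-tokens larger than $j$. By \eqref{eq:sides}, none of them contains $f_i$ or $f_j$. Also, token $j$ lacks $f_i$ and token $i$ lacks $f_j$. The same reasoning applies to the $s$-token or $t$-token in a pair of the first two kinds, while a local token starts with a file that no other token has. So every exchange is legal.

Since $s$ and $t$ are gates, only steps with both seats in $X$ can move users of $X$. We apply Lemma~\ref{lem:seat}(iii) to these steps, and choose the starting seating of $X$ so that its final seating is the corridor order $x_1,\dots,x_w$.

\textbf{Satisfied users.} Let $j$ be the last index of a run, and suppose that
\begin{equation}\label{eq:window}
1\le\ell_0+N_t-j\le w-2 .
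\end{equation}
Since $N\ge3w$, both $N_s$ and $N_t$ are at least $w+\ell_0$. Every integer $j$ satisfying \eqref{eq:window} therefore has
\begin{equation}\label{eq:room}
j\ge2\ell_0+2\ge2\ell,\qquad N-j\ge N_s-\ell_0+1\ge w+1\ge2(w-\ell).
\end{equation}
Token $j$ is an $s$-token and token $j+1$ is a $t$-token. Their crossing is the last one for both. By \eqref{eq:target}, it leaves them with the users $x_i$ and $x_{i+1}$, where $i=\ell+N_t-j$ lies between $1$ and $w-1$. Before this crossing, token $j$ has thus visited the seat of $s$, and token $j+1$ has visited the seat of $t$.

All smaller $s$-tokens visit $s$ before token $j$, and they include the last tokens of all earlier runs. By Lemma~\ref{lem:seat}(ii), token $j$ acquires all files of $y_1,\dots,y_j$. The tokens in the seat of $s$ alternate in direction, starting with a left-mover, so the $r$th $s$-token arrives there after the first $r$ left-movers. By \eqref{eq:room}, at least $\ell$ of the tokens $1,\dots,j$ are $s$-tokens. Hence token $j$ also acquires the initial contents of all local left-movers. Symmetrically, token $j+1$ acquires all files of $y_{j+1},\dots,y_N$ and the initial contents of all local right-movers. Together the two tokens contain $F$. So $x_i$ and $x_{i+1}$ are both satisfied, provided that they are adjacent.

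Changing $\ell$ from $\ell_0$ to $\ell_0+1$ increases $i$ by one. By (C2), the two users are adjacent for at least one of these choices. Condition \eqref{eq:window} describes $w-2$ consecutive indices, of which at least $\lfloor(w-2)/3\rfloor$ end a run. One choice of $\ell$ succeeds for at least half of them, and each success satisfies two new users.
\end{proof}

On a cycle, the same two stages recover the guarantee of the Polygon algorithm.

\begin{lemma}[\cite{AKV}]\label{lem:cycle}
Given a cycle of $G$ with $L$ users, we can satisfy $2\lfloor L/2\rfloor$ users.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:gather} to the cycle $y_1\cdots y_L$. Let the odd tokens be $s$-tokens and the even tokens be $t$-tokens, and perform the two sorting stages above with $X$ omitted. The exchanges are legal as before. Both rows are paths of $G$, so every step is an exchange. For odd $j<L$, token $j$ crosses every even token in one of the two stages, and token $j+1$ crosses every odd token. Their crossing in Stage 2 is the last one for both, so it is a final exchange.
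\end{proof}

It remains to find two large corridors. We first find two disjoint families of paths. The opening step is a rerouting argument of the kind used for cycle separators; see \cite{Kao}.

\begin{lemma}\label{lem:split}
Let $M$ be a matching with $\mu\ge2$ edges in a $2$-connected graph $H$. We can find in polynomial time distinct vertices $s,t$ and two families $\mathcal P_1,\mathcal P_2$ of $s$--$t$ paths such that paths from different families have disjoint interiors, $\mathcal P_1$ covers at least $\mu/24$ edges of $M$, and $\mathcal P_2$ covers at least $\mu/16$.
\end{lemma}
\begin{proof}
A cycle $Q$ divides the edges of $H$ into \emph{pieces}. Each component of $H-V(Q)$ gives one piece, made up of the edges with an end in that component. Each edge with both ends on $Q$ is a piece by itself. The \emph{weight} of a piece is the number of edges of $M$ in it.

We first find a cycle whose pieces all have weight at most $\mu/2$. Start with any cycle $Q$, and suppose that a component $D$ gives a heavier piece. By $2$-connectivity, $D$ has at least two neighbours on $Q$. Take an arc of $Q$ that joins two of them and has none in its interior. Replace this arc by a path with the same ends and a nonempty interior in $D$. The new cycle contains all neighbours of $D$ and a vertex of $D$. So each new component is either a proper subset of $D$, or gives a piece disjoint from the old heavy piece and hence of weight less than $\mu/2$. The heavy component thus shrinks at each repetition, until there is none.

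Divide the pieces into two classes, each of weight at least $\mu/3$. To do so, let one class be a single piece of weight at least $\mu/3$ if there is one. Otherwise add pieces to it until its weight reaches $\mu/3$. This splits $M$ into two sets, of sizes at least $\mu/3$ and at least $\mu/2$. Number the vertices of $Q$ as $1,\dots,L$ in cyclic order. By Menger's theorem, each $e\in M$ lies on a path $R_e$ inside its piece that meets $Q$ exactly in its two ends $l_e<r_e$. Paths from different classes have disjoint interiors.

We use the following observation. Given real functions $g$ and $g'$ on two nonempty finite sets, we can keep at least half of each set so that either $g(e)\le g'(f)$ for all kept pairs, or $g(e)>g'(f)$ for all kept pairs. Indeed, let $\gamma$ and $\gamma'$ be medians. If $\gamma\le\gamma'$, keep $\{g\le\gamma\}$ and $\{g'\ge\gamma'\}$. Otherwise keep $\{g\ge\gamma\}$ and $\{g'\le\gamma'\}$.

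Apply this to the function $l$ on the two parts of $M$. Name the kept sets $E$ and $E'$ so that $l_e\le l_f$ for all $e\in E$ and $f\in E'$. Apply it again to the function $r$ on both sets. If the outcome is $r_e\le r_f$, apply it a third time, to $r$ on $E$ and $l$ on $E'$. At least one eighth of each part survives, and one of the following holds for all surviving $e\in E$ and $f\in E'$.

\textbf{(i)} $l_e\le l_f<r_f<r_e$. Put $s=\min l_f$ and $t=\max r_f$. Extend each $R_f$ to an $s$--$t$ path along the arc $[s,t]$ of $Q$, and each $R_e$ along the other arc between $s$ and $t$.

\textbf{(ii)} $l_e<r_e\le l_f<r_f$. Put $s=\min l_e$ and $t=\max r_e$. Extend each $R_e$ along the arc $[s,t]$, and each $R_f$ along the other arc.

\textbf{(iii)} $l_e\le l_f<r_e\le r_f$. Put $s=\max l_e$, $v=\max l_f$ and $t=\max r_e$, so that $s\le v<t$. Extend each $R_e$ by the arcs $[l_e,s]$ and $[r_e,t]$, which lie in $[1,s]\cup[v+1,t]$. Extend each $R_f$ by the arcs $[s,l_f]$ and $[t,r_f]$, which lie in $[s,v]\cup[t,L]$.

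In each case the two families of extended paths share only $s$ and $t$. Let $\mathcal P_2$ be the family that comes from the larger part of $M$, and let $\mathcal P_1$ be the other.
\end{proof}

We turn a family $\mathcal P$ of $s$--$t$ paths into a corridor by the \emph{EarPick} algorithm. Start with the list $(s,t)$. Suppose that some edge of $M$ on a path of $\mathcal P$ has neither end in the list. Follow that path in both directions until it first meets listed users $u$ and $v$, where $u$ is listed before $v$. The segment between them has at least two interior users. Insert these consecutively, in their order from $u$ to $v$, at the following place. If two consecutive users in the part of the list from $u$ to $v$ do not form a link, insert between them. Otherwise insert immediately after $u$. Repeat while such an edge of $M$ exists.

\begin{lemma}\label{lem:ear}
After each insertion the list is a corridor. If $\mathcal P$ covers $\mu'$ edges of the matching $M$, the final list has at least $\mu'$ users.
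\end{lemma}
\begin{proof}
The first insertion produces an $s$--$t$ path. Every later one places a path between its two ends, so (C1) is preserved. The new users are linked to one another. An old link is broken only if we insert after $u$ because all consecutive pairs from $u$ to $v$ are links. In that case $u$ and $v$ are interior, and $u$ becomes linked to the first new user. The old successor of $u$ either is $v$, and becomes linked to the last new user, or keeps its link to its own successor. So (C2) holds. At the end, the list contains an end of each of $\mu'$ disjoint edges.
\end{proof}

\begin{theorem}\label{thm:private}
Let $G$ be connected and suppose that every user has a private file. Then
\[
\frac{\beta}{384}\ \le\ \OPT\ \le\ 2\beta .
\]
A schedule that satisfies at least $\beta/384$ users can be computed in polynomial time from $G$ alone. It is a $768$-approximation for every choice of downloads in which each user has a private file.
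\end{theorem}
\begin{proof}
The upper bound is Prop.~\ref{prop:upper}. Two users can always be satisfied, so we may assume $\beta>768$. Put $h=\lfloor(\beta-32)/192\rfloor$. Then $h\ge\beta/384$, and it suffices to satisfy $h$ users. Find a matching $M$ of size $\beta$ inside a block. This block is $2$-connected, so Lemma~\ref{lem:split} gives $s$, $t$, $\mathcal P_1$ and $\mathcal P_2$.

Suppose that some path of $\mathcal P_1$ has at least $h$ interior users. Together with any path of $\mathcal P_2$, it forms a cycle with at least $h+2$ users, and we apply Lemma~\ref{lem:cycle}.

Otherwise, each insertion made by EarPick on $\mathcal P_1$ adds at most $h-1$ users. By Lemma~\ref{lem:ear}, its list would grow to at least $\beta/24\ge3h+2$ users. Stop as soon as the list has $3h+2$ users or more. This gives a corridor $X$ of size $w$, with $3h+2\le w\le4h$. Run EarPick on $\mathcal P_2$ to the end. This gives a corridor $Y$ with
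\[
N\ \ge\ \frac{\beta}{16}-2\ \ge\ 12h\ \ge\ 3w
\]
interior users. By Prop.~\ref{prop:feed}, CorridorFeed satisfies at least $\lfloor(w-2)/3\rfloor\ge h$ users. None of these constructions looks at the files.
\end{proof}

Thm.~\ref{thm:private} covers the cheapest possible acquisition, in which $T$ is partitioned among the users into nonempty shares. In that case a constant fraction of the users can obtain $T$ exactly when some block has a matching of size $\Omega(m)$. This includes every $2$-connected network of bounded degree, such as the example in Section~\ref{sec:intro}.

In the Random Sampling paradigm of \cite{PBV}, each user downloads each file independently with probability $p$. Put $q=1-p$.

\begin{corollary}\label{cor:random}
Under Random Sampling on any connected network, with probability at least $1-m\exp(-npq^{m-1})$, we have $\beta/384\le\OPT\le2\beta$ and the schedule of Thm.~\ref{thm:private} is a $768$-approximation.
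\end{corollary}
\begin{proof}
A given user has no private file with probability $(1-pq^{m-1})^n\le\exp(-npq^{m-1})$. Take a union bound over the users.
\end{proof}

This probability tends to $1$ as $n\to\infty$ if $p\in(0,1)$ and $c>0$ are fixed, $m\le c\ln n$ and $\ln q>-1/c$. It also tends to $1$ if $p=\lambda/m$ for a fixed $\lambda>0$, $m\to\infty$ and $n/(m\ln m)\to\infty$. In the latter case each user expects to download $\lambda n/m$ files, and the expected size of $F$ is at least $(1-e^{-\lambda})n$. The corollary says nothing about the denser regimes of \cite{PBV}, in which $F=T$ with high probability and private files disappear.

\section{Conclusions and Future Work}
We related give-and-take exchange on a connected network to its matchings. With planned downloads and $n>\nu$, exchanges can satisfy $2\nu$ users, the most possible, at the price of one copy of the universe and $\binom\nu2$ further downloads. In the same setting, we determined the download needed per user on the worst network to within a factor of $2$ and rounding. When every user has a private file, the number who can be satisfied is of the order of the largest matching inside a block.

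We have not optimized the constant $384$, and we do not know whether $\OPT$ can be smaller than $2\beta$ when every user has a private file. Thm.~\ref{thm:spider} shows that serving everybody on a tree can force one user to download a constant fraction of $T$. It would be interesting to know whether, for large $n$, $O(n/m)$ files per user suffice to serve everybody on each $2$-connected network with a perfect matching. Dense Random Sampling on general networks also remains open, as do the equilibria that arise when users choose their downloads without a planner.

\begin{thebibliography}{99}
\bibitem{AKV} S.~Aggarwal, J.~Kuri and R.~Vaze, ``Social optimum in social groups with give-and-take criterion,'' arXiv:1308.1911, 2013.
\bibitem{PBV} A.~Pananjady, V.~K.~Bagaria and R.~Vaze, ``Maximizing utility among selfish users in social groups,'' arXiv:1309.7935, 2013.
\bibitem{BS} B.~Baker and R.~Shostak, ``Gossips and telephones,'' \emph{Discrete Math.}, vol.~2, pp.~191--193, 1972.
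\bibitem{West} D.~B.~West, ``A class of solutions to the gossip problem,'' technical report, Computer Science Department, Stanford University, 1979.
\bibitem{Seress} \'A.~Seress, ``Quick gossiping without duplicate transmissions,'' \emph{Graphs Combin.}, vol.~2, pp.~363--381, 1986.
\bibitem{CW} T.~A.~Courtade and R.~D.~Wesel, ``Coded cooperative data exchange in multihop networks,'' arXiv:1203.3445, 2012.
\bibitem{YK} S.~Yang and K.~Kandasamy, ``Pairwise exchanges of freely replicable goods with negative externalities,'' arXiv:2603.12403, 2026.
\bibitem{Haiman} M.~D.~Haiman, ``Dual equivalence with applications, including a conjecture of Proctor,'' \emph{Discrete Math.}, vol.~99, pp.~79--113, 1992.
\bibitem{MR} C.~Malvenuto and C.~Reutenauer, ``Evacuation of labelled graphs,'' \emph{Discrete Math.}, vol.~132, pp.~137--143, 1994.
\bibitem{Defant} C.~Defant, ``Toric promotion,'' arXiv:2112.06843, 2021.
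\bibitem{GHHL} W.~Goddard, S.~M.~Hedetniemi, S.~T.~Hedetniemi and R.~Laskar, ``Generalized subgraph-restricted matchings in graphs,'' \emph{Discrete Math.}, vol.~293, pp.~129--138, 2005.
\bibitem{LEC} A.~Lempel, S.~Even and I.~Cederbaum, ``An algorithm for planarity testing of graphs,'' in \emph{Theory of Graphs (Rome, 1966)}, Gordon and Breach, 1967, pp.~215--232.
\bibitem{Kao} M.-Y.~Kao, ``All graphs have cycle separators and planar directed depth-first search is in DNC,'' in \emph{Proc.\ 3rd Aegean Workshop on Computing}, LNCS~319, 1988, pp.~53--63.
\end{thebibliography}
\end{document}
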